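# Asymptotic Log-Det Rank Minimization via a Single Penalty Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krämer (2025) proved that the accumulation points of global log-det minimizers, for a vanishing smoothing parameter, solve the affine rank minimization problem, and described the minimizers when they diverge. We give a shorter, direct proof of the full theorem. After rescaling, the determinant dominates an ordinary penalty function, and one estimate replaces both arguments by contradiction in the published proof. The same estimate gives a decay rate for the trailing singular values without any boundedness assumption. For bounded minimizers, it improves the known bound $\mathcal O(\sqrt\gamma)$ to $o(\sqrt\gamma)$. We show that no larger exponent holds in all dimensions.

**Keywords:** affine rank minimization, log-det function, penalty method, iteratively reweighted least squares

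## 1. Introduction

Let $\mathcal L:\mathbb R^{n\times m}\to\mathbb R^\ell$, $n\le m$, be linear and let $y\in\operatorname{image}(\mathcal L)$. Affine rank minimization (ARM) asks for a matrix that attains

$$
r:=\min_{X\in\mathcal L^{-1}(y)}\operatorname{rank}(X). \tag{1}
$$

In the log-det approach, the rank is replaced by the smooth functions

$$
f_\gamma(X):=\log\det(XX^T+\gamma I)=\log\prod_{j=1}^n\big(\sigma_j(X)^2+\gamma\big),\qquad \gamma>0, \tag{2}
$$

where $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values of $X$. Our subject is the theorem by Krämer (2025, Theorem 1) on the global minimizers of $f_\gamma$ over $\mathcal L^{-1}(y)$ as $\gamma\searrow0$.

### 1.1 Log-Det Functions as Penalty Functions

The theorem rests on two claims: $\sigma_{r+1}$ tends to zero along the minimizers, and the product

$$
\pi(X):=\prod_{j=1}^r\sigma_j(X)
$$

is asymptotically no larger than at any solution of (1). A penalty method would give exactly these two conclusions for the problem of minimizing $\pi^2$ subject to $\sigma_{r+1}=0$. The link is the inequality

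$$
\gamma^{r-n}\exp f_\gamma(X)\ \ge\ \pi(X)^2+\frac{\sigma_{r+1}(X)^{2r+2}}{\gamma}.
$$

It holds for every $X$, and at matrices of rank $r$ it becomes an equality in the limit $\gamma\searrow0$. A single comparison therefore bounds both summands, and each summand yields one of the two claims.

### 1.2 Related Approaches and Earlier Proofs

#### 1.2.1 Smooth Surrogates of the Rank

The log-det heuristic goes back to Fazel et al. (2003). Mohan and Fazel (2012) minimize the family (2) by iteratively reweighted least squares (IRLS). For the different surrogate $\sum_j\sigma_j^2/(\sigma_j^2+\gamma)$ on compact sets, Zhao (2010, Theorem 2.6) shows that accumulation points of minimizers have minimal rank.

#### 1.2.2 Proofs for the Log-Det Family

The preprint by Krämer (2021, Theorem 2.4) treats convergent sequences of minimizers. It combines a Cauchy–Binet expansion with a lemma on nested minimization, and obtains $\sigma_{r+1}^2=\mathcal O(\gamma)$ from a bound on $\sigma_1\cdots\sigma_{r+1}$. It also refers to a supplementary direct proof of that restricted statement, which we have not consulted.

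The closest work, and the only proof of the full theorem known to us, is that of Krämer (2025). It is already elementary. It forms a quotient of two determinants, truncates it after $r+1$ and after $r$ factors, and derives a separate contradiction from each truncation. The second contradiction requires an $\varepsilon$-optimal comparison matrix.

We keep from that proof the comparison with a matrix of rank $r$, the discarding of trailing factors, and the short deductions concerning accumulation points and diverging subsequences. The simplification concerns the central part. The quotients, both contradictions and the choice of $\varepsilon$ give way to one chain of two inequalities, which also retains quantitative information.

#### 1.2.3 Penalty Methods

Bounding an objective and a constraint violation together, by comparison with one feasible point, is the classical convergence argument for penalty methods (Fiacco and McCormick, 1968; Nocedal and Wright, 2006, Section 17.1). We borrow this idea, but invoke no result from these or the other cited works.

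### 1.3 Organization of the Paper

Section 2.1 contains the theorem and its complete proof. Section 2.2 draws a further consequence and states a lemma on its sharpness, which is proved in Appendix A. Neither is needed for the theorem.

## 2. Asymptotic Minimization

With $r$ and $\pi$ as above, let

$$
c:=\inf\{\pi(Y)\mid Y\in\mathcal L^{-1}(y),\ \operatorname{rank}(Y)=r\}<\infty .
$$

We consider arbitrary sequences

$$
X_k\in\operatorname*{argmin}_{X\in\mathcal L^{-1}(y)}f_{\gamma_k}(X),\qquad \gamma_k>0,\qquad \lim_{k\to\infty}\gamma_k=0. \tag{3}
$$

Empty products equal one and $\sigma_{n+1}:=0$, so that $r=0$ and $r=n$ are included. A sequence of matrices *diverges* if its norm, equivalently $\sigma_1$, tends to infinity.

### 2.1 Main Theorem

**Theorem 1** (Krämer, 2025). *Every sequence (3) has the following properties.*

*(i) $\sigma_{r+1}(X_k)\to0$.*

*(ii) $\limsup_{k\to\infty}\pi(X_k)\le c$.*

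*(iii) Each accumulation point $A$ has rank $r$ and minimizes $\pi$ among the matrices of rank $r$ in $\mathcal L^{-1}(y)$.*

*(iv) $\sigma_r(X_k)\to0$ along each diverging subsequence.*

**Proof** Write $s_j:=\sigma_j(X_k)$ and let $Y\in\mathcal L^{-1}(y)$ have rank $r$. Then

$$
\pi(X_k)^2\Big(1+\frac{s_{r+1}^2}{\gamma_k}\Big)
\le\prod_{j=1}^{r}(s_j^2+\gamma_k)\prod_{j=r+1}^{n}\Big(1+\frac{s_j^2}{\gamma_k}\Big)
\le\prod_{j=1}^{r}\big(\sigma_j(Y)^2+\gamma_k\big). \tag{4}
$$

The first inequality holds factor by factor. The second is $\exp f_{\gamma_k}(X_k)\le\exp f_{\gamma_k}(Y)$ divided by $\gamma_k^{n-r}$. The right side tends to $\pi(Y)^2$. Since $Y$ is arbitrary and $\pi(X_k)s_{r+1}\ge s_{r+1}^{r+1}$, we obtain

$$
\limsup_{k\to\infty}\Big(\pi(X_k)^2+\frac{s_{r+1}^{2r+2}}{\gamma_k}\Big)\le c^2. \tag{5}
$$

Both summands are nonnegative, so the second gives (i) and the first gives (ii).

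By continuity, an accumulation point satisfies $\mathcal L(A)=y$, $\sigma_{r+1}(A)=0$ and $\pi(A)\le c$. As $r$ is the minimal rank, this is (iii).

For $r\ge2$, (ii) gives $s_r^{r-1}\le\pi(X_k)/s_1\to0$ along each diverging subsequence, which is (iv). For $r\le1$ there is no such subsequence, since $s_1$ is bounded by (i) or (ii). ∎

The estimate (5) also provides the rate $\sigma_{r+1}(X_k)=\mathcal O\big(\gamma_k^{1/(2r+2)}\big)$, whether or not the minimizers are bounded.

**Remark 2.** The proof applies to any nonempty closed set in place of $\mathcal L^{-1}(y)$. It also covers inexact minimizers with $f_{\gamma_k}(X_k)\le\inf f_{\gamma_k}+\eta_k$ and $\eta_k\to0$, since the right side of (4) then only gains the factor $e^{\eta_k}$.

### 2.2 Decay Rate for Bounded Minimizers

IRLS uses the weights $W_{\gamma,X}:=(XX^T+\gamma I)^{-1}$. One motivation is that $\|W_{\gamma,X}^{1/2}X\|_F^2\to\operatorname{rank}(X)$ as $\gamma\searrow0$ for fixed $X$. To obtain the limit $r$ along the minimizers, the bound $\sigma_{r+1}^2=\mathcal O(\gamma)$ is not enough, but (4) supplies what is needed.

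**Corollary 3.** *If the sequence (3) is bounded, then*

$$
\sigma_{r+1}(X_k)^2=o(\gamma_k)
\qquad\text{and}\qquad
\|W_{\gamma_k,X_k}^{1/2}X_k\|_F^2=\sum_{j=1}^n\frac{\sigma_j(X_k)^2}{\sigma_j(X_k)^2+\gamma_k}\to r .
$$

**Proof** Every subsequence has a convergent subsequence, so we may assume $X_k\to A$. By Theorem 1, $A$ has rank $r$, and hence $\pi(X_k)\to\pi(A)>0$. Choosing $Y=A$ in (4) gives, for large $k$,

$$
1+\frac{\sigma_{r+1}(X_k)^2}{\gamma_k}\le\frac{\prod_{j=1}^r(\sigma_j(A)^2+\gamma_k)}{\pi(X_k)^2}\to1 .
$$

This proves the first claim and shows that the summands with $j>r$ tend to zero. Those with $j\le r$ tend to one because $\sigma_j(A)>0$. ∎

The next lemma shows that $o(\gamma_k)$ cannot be replaced by $\mathcal O(\gamma_k^{1+\varepsilon})$ with an $\varepsilon>0$ independent of the dimensions.

**Lemma 4.** *For $d\ge1$, let $N\in\mathbb R^{d\times d}$ have ones on its superdiagonal and zeros elsewhere. Choose $\mathcal L$ and $y$ such that*

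$$
\mathcal L^{-1}(y)=\{X(t)\mid t\in\mathbb R\},\qquad
X(t):=\begin{pmatrix}1&1-t&0\\0&0&N+tI\end{pmatrix}\in\mathbb R^{(d+1)\times(d+2)} .
$$

*Then $r=d$, every sequence (3) converges to $X(0)$, and*

$$
\sigma_{r+1}(X_k)^2=(1+o(1))\Big(\frac{\gamma_k}{2d}\Big)^{1+\frac1{2d-1}} .
$$

## 3. Conclusions and Outlook

The theorem on asymptotic log-det minimization, including its statement on diverging sequences, follows from the single comparison (4). That comparison also quantifies the decay of the trailing singular values, with the best dimension-independent exponent in the bounded case. We have not determined the optimal rate for diverging minimizers. Like the original theorem, our results concern global minimizers and do not guarantee that IRLS finds them.

## Appendix A. Proof of Lemma 4

The rank of $X(t)$ is $d$ for $t=0$ and $d+1$ otherwise, so $r=d$. Let $B(t):=N+tI$ and $D(t,\gamma):=\det(B(t)B(t)^T+\gamma I)$. For $S:=\operatorname{diag}((-1)^j)_{j=1}^d$ we have $SB(t)S=-B(-t)$, so the polynomial $D$ is even in $t$. Moreover, $D(t,0)=t^{2d}$ and $D(0,\gamma)=\gamma(1+\gamma)^{d-1}$. Hence there is a polynomial $h$ with $h(0,0)=1$ such that

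$$
D(t,\gamma)=t^{2d}+\gamma\,h(t^2,\gamma),\qquad
\exp f_\gamma(X(t))=\big(1+(1-t)^2+\gamma\big)D(t,\gamma).
$$

Write $X_k=X(t_k)$. Since $D(t,\gamma)\ge D(t,0)$ for $\gamma>0$, minimality gives

$$
t_k^{2d}\le\exp f_{\gamma_k}(X_k)\le\exp f_{\gamma_k}(X(0))\to0 .
$$

Thus $X_k\to X(0)$ and $\pi(X_k)^2\to\pi(X(0))^2=2$. The identity

$$
\pi(X_k)^2\,\sigma_{d+1}(X_k)^2=\det(X_kX_k^T)=\big(1+(1-t_k)^2\big)t_k^{2d}
$$

now yields

$$
\sigma_{d+1}(X_k)^2=(1+o(1))\,t_k^{2d}. \tag{6}
$$

In particular, $t_k^{2d}=o(\gamma_k)$ by Corollary 3.

Finally, the derivative of $t\mapsto f_{\gamma_k}(X(t))$ vanishes at $t_k$, that is,

$$
\frac{2(1-t_k)}{1+(1-t_k)^2+\gamma_k}
=\frac{2d\,t_k^{2d-1}/\gamma_k+2t_k\,\partial_1h(t_k^2,\gamma_k)}{t_k^{2d}/\gamma_k+h(t_k^2,\gamma_k)} .
$$

The left side and the denominator on the right both tend to one, while $2t_k\,\partial_1h(t_k^2,\gamma_k)\to0$. Therefore $2d\,t_k^{2d-1}/\gamma_k\to1$, and inserting this into (6) proves the claim. ∎

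## References

Maryam Fazel, Haitham Hindi, and Stephen P. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In *Proceedings of the American Control Conference*, volume 3, pages 2156–2162, 2003.

Anthony V. Fiacco and Garth P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

Sebastian Krämer. Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares. arXiv:2106.14644, 2021.

Sebastian Krämer. Affine rank minimization via asymptotic log-det iteratively reweighted least squares. *Journal of Machine Learning Research*, 26(92):1–44, 2025.

Karthik Mohan and Maryam Fazel. Iterative reweighted algorithms for matrix rank minimization. *Journal of Machine Learning Research*, 13:3441–3473, 2012.

Jorge Nocedal and Stephen J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

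Yun-Bin Zhao. Approximation theory of matrix rank minimization and its application to quadratic equations. arXiv:1010.0851, 2010.
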